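# The Complexity of Robustness Guarantees for Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process posterior is probabilistically safe at a test point if, with high probability, no perturbation in a surrounding box lowers its prediction by more than $\delta$. Existing methods for finding the smallest safe $\delta$ either give loose bounds or take time exponential in the input dimension $m$. We determine the complexity of this problem. For the squared-exponential kernel and $N$ arbitrary training points with bounded labels and constant noise, the threshold can be computed to within any fixed fraction of its natural scale $\sqrt m$ in time $\exp(\tilde O(N/m))\,\mathrm{poly}(m,N)$. Under the Gap Exponential Time Hypothesis, the exponent $N/m$ is optimal. Polynomial time is therefore possible up to $N\approx m\log m$, and not beyond. For the ReLU kernel of any fixed depth, the same algorithm runs in polynomial time when $N=O(m)$. The proof shows that, after fixing $O(1+N/m)$ directions and a radius, every posterior is close to a random linear function plus an independent spin glass. The expected maximum of this sum is computed by a linear program.

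## Introduction

A Bayesian model predicts a distribution over functions. To certify it against adversarial perturbations, one must control the supremum of a random function over a neighbourhood of the test point. Cardelli, Kwiatkowska, Laurenti and Patane (2019) formalised this requirement for Gaussian processes (GPs) as *probabilistic safety*. They bounded the failure probability with the Borell-TIS inequality and Dudley's entropy integral.

Their method leaves two difficulties. The entropy integral can overestimate the smallest safe threshold by a large factor. Refining the constants in the bound requires a search whose worst-case cost is exponential in the input dimension $m$. Sampling the posterior on a grid removes the first difficulty but keeps the second. This leaves open whether probabilistic safety can be evaluated both accurately and efficiently in high dimension.

We show that the cost is governed by the number of samples *per input dimension*. Our contributions are as follows.

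- We give an approximation scheme for the safety threshold of an arbitrary GP posterior over a box. For the squared-exponential kernel it takes time $\exp(\tilde O(\mathcal I/m))\,\mathrm{poly}(m,N)$, where $\mathcal I$ measures the information in the data. For bounded labels and constant noise, $\mathcal I=O(N)$.
- We prove a conditional lower bound that matches this exponent up to logarithmic factors. We also show that the problem is NP-hard for $N\le m^{1+a}$, for every $a>0$.
- We obtain polynomial time for deep ReLU kernels, and for multi-output invariance, whenever $\mathcal I=O(m)$.

#### Why is the entropy bound not enough?

The loss in the entropy bound persists even when its constants are computed exactly.

**Example 1.** Take the squared-exponential prior with unit lengthscale and variance, and a cube of diameter $\lambda\le 1/2$. Comparison with a linear process shows that the expected worst-case drop in the prediction is at most $\lambda\sqrt{m/(2\pi)}$. Theorem 1 of Cardelli et al. applies only when $\delta$ exceeds an entropy integral, which here is at least $6\sqrt{2(1-e^{-\lambda^2/2})\,m\ln 3}$. This is more than 15 times larger, in every dimension.

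### Related Work

Blaas et al. (2020) and Patane et al. (2022) give convergent branch-and-bound algorithms for posterior means, variances and class probabilities. These search the whole input box. De Palma, Kiani and Lloyd (2021) bound adversarial distances for neural network priors. For general GPs, majorizing measures determine the expected supremum up to a constant factor (Talagrand 1987). The approximation scheme of Meka (2015) requires an explicit list of index points, which for a box is exponentially long. The Monte Carlo method of Adler, Blanchet and Liu (2012) treats the dimension as fixed. We know of no earlier scheme for posteriors that reaches arbitrary accuracy in time polynomial in $m$.

Our choice of directions follows spectral regularity methods for dense optimisation (Frieze and Kannan 1999; Fernandez de la Vega et al. 2005). Our bound on random tensors uses the Gaussian smoothing argument of Zhivotovskiy (2024) and Aden-Ali (2025).

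We also use a form of the Parisi formula for spin glasses (Guerra 2003; Talagrand 2006), whose relevance to isotropic fields is discussed by Klimovsky (2012). Its expression as a supremum over martingales is due to Mourrat (2023) and, at zero temperature, Chen et al. (2026), building on Auffinger and Chen (2015). We need a version that is uniform over constrained sets, so we include a proof. It combines adaptive interpolation (Barbier and Macris 2019), a localisation estimate in the spirit of Eldan (2020), and overlap concentration from the Brascamp–Lieb inequality. Adaptive interpolation with such concentration appears in *Interpolation is all you need* (2026), which credits earlier sources. We claim no novelty for that method.

## Problem Formulation

Let $\mathbf z$ be a centred real GP on $\mathbb R^m$ with kernel $\Sigma$. The dataset $\mathcal D$ consists of inputs $x_1,\dots,x_N$ and labels $\mathbf y\in\mathbb R^N$, and the likelihood is Gaussian with variance $\sigma^2$. Put
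$$K=(\Sigma(x_j,x_l))_{j,l},\qquad W=(K+\sigma^2I)^{-1},\qquad \alpha=W\mathbf y .$$
We allow $\sigma=0$ if $K$ is invertible. The posterior is $\bar\mu+\hat{\mathbf z}$, where $\bar\mu=\sum_j\alpha_j\Sigma(x_j,\cdot)$ and $\hat{\mathbf z}$ is centred. We write $|\cdot|$ for the Euclidean norm.

Fix $R\ge2$ and let $\mathcal A=\{x:1/R\le|x|\le1\}$. Throughout, $T\subseteq\mathcal A$ is a box $T_1\times\dots\times T_m$ with sides at most $R/\sqrt m$, and $x^*\in T$. Training inputs may lie anywhere.

We call the kernel *admissible* if
$$\Sigma(x,x')=b(|x|)\,b(|x'|)\,\kappa(\langle\iota(x),\iota(x')\rangle),\qquad \iota(x)=\ell(|x|)\,x,$$
where the functions $b,\ell,\kappa$ do not depend on $m$ and satisfy the following.

1. $\kappa(s)=\sum_{p\ge0}\kappa_ps^p$ has nonnegative coefficients, is convex on $[-1,1]$, and has $\kappa'(1)<\infty$.
2. $b$ and $\ell$ are positive and Lipschitz on $[1/R,1]$, and $|\iota|\le1$ on $\mathcal A$.
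3. $\mathbb E(\mathbf z(x)-\mathbf z(x'))^2\le C|x-x'|^2$ on $\mathcal A$.

We call it *smooth* if also $\kappa''(1)<\infty$. Constants $C$ depend only on the kernel and $R$. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

**Example 2.** The two kernels treated in detail by Cardelli et al. are admissible.

The squared-exponential kernel $e^{-\vartheta|x-x'|^2/2}$ is smooth, with $b(s)=e^{-\vartheta s^2/2}$, $\ell=1$ and $\kappa(s)=e^{\vartheta s}$. After rescaling and translating the coordinates, this covers every box whose sides are $O(1/\sqrt m)$ lengthscales.

The deep ReLU kernel on normalised inputs has $b=1$ and $\ell(s)=1/s$. Its $\kappa$ is composed of affine maps with nonnegative coefficients and the function $(\sqrt{1-s^2}+(\pi-\arccos s)s)/\pi$. This function is convex, increasing and 1-Lipschitz, and has nonnegative Taylor coefficients. The kernel is admissible but not smooth.

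The failure probability of Cardelli et al. is
$$\phi_1(\delta)=P\Big(\sup_{x\in T}\big(\mathbf z(x^*)-\mathbf z(x)\big)>\delta\ \Big|\ \mathcal D\Big).$$
Let $\delta^*$ be the posterior expectation of this supremum. Gaussian concentration gives, for $s>0$,
$$\phi_1(\delta^*+s)\le e^{-s^2/C},\qquad \phi_1(\delta^*-s)\ge1-e^{-s^2/C}.\tag{1}$$
Thus $\delta^*$ is the threshold between unsafe and safe. Its natural scale is $\sqrt m$: for the squared-exponential prior on a cube of constant diameter, Sudakov's and Dudley's inequalities give $\delta^*\asymp\sqrt m$.

**Problem 1 (Safety Threshold).** Given $\mathcal D$, $T$ and $x^*$, compute $\hat\delta$ with $|\hat\delta-\delta^*|\le\varepsilon\sqrt m$.

By (1), a solution gives both $\phi_1(\hat\delta+2\varepsilon\sqrt m)\le e^{-\varepsilon^2m/C}$ and $\phi_1(\hat\delta-2\varepsilon\sqrt m)\ge1-e^{-\varepsilon^2m/C}$.

**Problem 2 (Invariance Threshold).** Suppose $\mathbf z$ has a fixed number of independent components with the same kernel, noise variance and training inputs. Compute the posterior expectation of $\sup_{x\in T}\|\mathbf z(x)-\mathbf z(x^*)\|_1$ to within $\varepsilon\sqrt m$.

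## Theoretical Results

We measure the information in the data by
$$\mathcal I=\alpha^{\top}K\alpha+\operatorname{tr}(KW),\qquad r=2+\mathcal I/m .$$
The first term of $\mathcal I$ is the squared reproducing kernel norm of $\bar\mu$. The second is the effective number of parameters. Diagonalising $K$ gives $\mathcal I\le N+|\mathbf y|^2/(4\sigma^2)$.

**Theorem 1.** *Fix an admissible kernel, $R$ and $\varepsilon>0$. Let $\nu=1$ if the kernel is smooth and $\nu=2$ otherwise. A randomised algorithm solves every instance of Problem 1, with probability at least $2/3$, in time*
$$\exp\big(C_\varepsilon\,r^{\nu}\log^2r\big)\,\mathrm{poly}(m,N).$$
*The degree of the polynomial is absolute.*

*Proof (Sketch).* We find a subspace $E$ of dimension at most $C_\varepsilon r$ that contains the directions in which the data are informative. We then enumerate the projection of $x$ on $E$ and its distance from $E$. Each choice leaves a sphere, on which $\bar\mu$ is nearly constant. The data can change the linear part of the process on this sphere substantially, but have little effect on the supremum through the parts of higher degree. We sample the linear part and treat the rest by a variational formula. Over a box, that formula becomes a linear program. The Supplementary Materials contain the full proof. ∎

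Taking the median of independent runs makes the error probability exponentially small in the number of runs.

**Corollary 1.** *The same bound holds for Problem 2, with $\mathcal I$ summed over the components.*

*Proof.* With $n$ components, the supremum is the maximum over $s\in\{\pm1\}^n$ of $\sup_x\langle s,\mathbf z(x^*)-\mathbf z(x)\rangle$. Each $\langle s,\mathbf z\rangle/\sqrt n$ is a scalar posterior with information at most $\mathcal I$. By (1), the expected maximum differs from the largest expectation by a constant. This is below $\varepsilon\sqrt m$ unless $m$ is bounded, in which case we sample on a grid. ∎

The exponent cannot be substantially improved. The randomised Gap Exponential Time Hypothesis (Gap-ETH) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses (Dinur 2016; Manurangsi and Raghavendra 2017).

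**Theorem 2.** *Fix $\varepsilon>0$. Consider Problem 1 for the squared-exponential kernel with $\vartheta=1$, $R=4$, $\sigma=1$, a cube $T$, and labels bounded by a suitable $C_\varepsilon$.*

1. *For every $a>0$, the problem is NP-hard on instances with $N\le m^{1+a}$.*
2. *Under Gap-ETH, no algorithm solves it in time $\exp(o(N/m))\,\mathrm{poly}(m,N)$.*
3. *Under Gap-ETH, no polynomial-time algorithm solves all instances with $N\le g(m)\,m\log m$, for any efficiently computable $g$ increasing to infinity.*

*Proof (Sketch).* We use $4m$ observations for each edge of a sparse graph, so that the minimum of the posterior mean encodes the maximum cut. The full proof is in the Supplementary Materials. ∎

For these instances, Theorem 1 gives polynomial time when $N\le m\log m/(\log\log m)^2$. Under Gap-ETH, the limit of tractability is therefore $N=m\log m$, up to powers of $\log\log m$.

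### Threshold Computation

By symmetry, $\delta^*=\bar\mu(x^*)+\mathbb E\sup_T(-\bar\mu+\hat{\mathbf z})$. After negating the labels, it suffices to approximate
$$V=\mathbb E\sup_T(\bar\mu+\hat{\mathbf z})$$
to within $C\varepsilon\sqrt m$, for $\varepsilon<1/2$. Multiplying the process, labels and noise by a constant leaves $\mathcal I$ unchanged. We may therefore assume that the constant in condition 3 is 1, and that $\Sigma(x,x)\le1$ and $b^2\ell^2\kappa'(1)\le1/2$ on $\mathcal A$.

Choose $\tau>0$ small in terms of $\varepsilon$, and then $c_*>0$ small in terms of both. The main algorithm applies when
$$r^\nu\log r\le c_*m.\tag{2}$$
In particular, $m$ is then large. Set $\theta=(\tau/r)^3$ and $d=\lceil\varepsilon^{-3}\rceil$. Let $k$ be a fifth power of an integer with $\sqrt m/\varepsilon^2\le k\le2\sqrt m/\varepsilon^2$.

**Informative directions.** Write $v_j=\iota(x_j)$, $b_j=b(|x_j|)$ and $\tilde\kappa(s)=\sum_{p\ge1}\kappa_ps^{p-1}$. Compute the $m\times m$ matrix
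$$\Gamma=\sum_{j,l}(\alpha_j\alpha_l+W_{jl})\,b_jb_l\,\tilde\kappa(\langle v_j,v_l\rangle)\,v_jv_l^{\top}.$$
We show below that $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\mathcal I$. Let $E$ be spanned by the eigenvectors with eigenvalue above $\tau m$, so that $\dim E\le r/\tau$. Let $\Pi$ and $\Pi^\perp$ be the projections on $E$ and $E^\perp$.

**Spheres.** Take a $\theta$-net, of size $\exp(C_\varepsilon r\log r)$, in
$$\{(e,\rho)\in E\times[0,1]:\ R^{-2}\le|e|^2+\rho^2\le1\}.$$
For each net point, put $\mathbb S=\{u\in E^\perp:|u|=\rho\}$ and choose any $x_0\in e+\mathbb S$. With $b_0=b(|x_0|)$, $\ell_0=\ell(|x_0|)$ and $v=\ell_0e$, define
$$\xi(s)=b_0^2\big[\kappa(|v|^2+\ell_0^2s)-\kappa(|v|^2)-\ell_0^2\kappa'(|v|^2)s\big],\qquad |s|\le\rho^2,$$
$$\Theta(s)=\max_{0\le o\le\rho^2}\big\{\xi(\rho^2)-\xi(o)-s(\rho^2-o)\big\},\qquad 0\le s\le1.\tag{3}$$
Put $\gamma_j=b_j\kappa'(\langle v,v_j\rangle)\Pi^\perp v_j$. Sample a centred Gaussian vector $\eta\in E^\perp$ with covariance
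$$b_0^2\ell_0^2\Big[\kappa'(|v|^2)\Pi^\perp-\sum_{j,l}W_{jl}\gamma_j\gamma_l^{\top}\Big].\tag{4}$$

**The linear program.** Fix an odd function $\chi$ with finitely many values such that $\mathbb E(\chi(g)-g)^2\le\varepsilon^2$ for standard normal $g$. For each coordinate $i$, the unknown is the joint law of a sequence
$$M_{i,0},\ \beta_{i,1},\ M_{i,1},\ \dots,\ M_{i,d-1},\ \beta_{i,d},\ X_i .$$
Each $M_{i,j}$ lies in a grid of $d+1$ equally spaced points of $T_i$, and $X_i$ lies in a grid of $T_i$ with mesh at most $\theta/\sqrt m$. Each $\beta_{i,j}$ must have the law of $\chi(g)/\sqrt d$ and be independent of all entries to its left. These conditions are linear in the joint law.

Write $X=(X_i)_i$, $M_j=(M_{i,j})_i$ and $\beta=(\sum_j\beta_{i,j})_i$. Let $\mathrm{LP}(\eta)$ be the maximum of
$$\mathbb E\langle\eta+\beta,X\rangle-\tfrac k2\,t$$
over these $m$ laws and $t\in\mathbb R$, subject to
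$$\frac1d\sum_{j=l}^{d-1}\mathbb E|X-M_j|^2\le\Theta(l/d)+t\qquad(0\le l\le d),\tag{5}$$
$$\|\Pi\,\mathbb EX-e\|_\infty\le3\theta,\qquad \big|\mathbb E|X-e|^2-\rho^2\big|\le6\theta.\tag{6}$$
Here $\|\cdot\|_\infty$ refers to a fixed orthonormal basis of $E$. Every expectation is a sum over coordinates, so this is a linear program in the $m$ separate laws.

**Output.** Return the largest value of $\bar\mu(x_0)+\mathrm{LP}(\eta)$ over net points whose program is feasible.

### Computational Complexity

We count arithmetic operations, evaluations of the kernel's constituent functions and $\kappa'$, and Gaussian samples. The spectral and linear programming steps need only inverse-polynomial accuracy. Each program has at most $C_\varepsilon mr^3$ variables. Under (2), the total time is $\exp(C_\varepsilon r\log r)\,\mathrm{poly}(m,N)$.

If (2) fails, we sample the posterior on a grid that is $\varepsilon^4/\sqrt r$-dense in $T$, and average the maxima of $C/\varepsilon^2$ samples. The grid has $\exp(C_\varepsilon m\log r)\le\exp(C_\varepsilon r^\nu\log^2r)$ points.

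## Conclusion

The safety threshold of a GP posterior can be approximated in polynomial time when the sample size is comparable to the input dimension. For the squared-exponential kernel, the upper and lower bounds agree up to logarithmic factors in the exponent.

The constants $C_\varepsilon$ are large, and we do not claim that the algorithm is practical as it stands. It also does not resolve $\phi_1$ inside the window $\delta^*\pm O(\varepsilon\sqrt m)$. For ReLU kernels, we leave open whether $r^2$ can be replaced by $r$.

## Supplementary Materials

We first describe the posterior on a sphere and state the variational formula. We then prove Theorems 1 and 2, and finally prove the formula.

Besides Gaussian concentration and Dudley's bound, we use three standard inequalities.

- **Sudakov–Fernique** (Adler and Taylor 2007). If the increment variances of a centred GP $Z$ are at most those of a centred GP $Z'$, then $\mathbb E\sup(f+Z)\le\mathbb E\sup(f+Z')$ for every bounded deterministic $f$.
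- **Convex Poincaré** (Boucheron, Lugosi and Massart 2013). A convex 1-Lipschitz function of independent variables, each in an interval of length $s$, has variance at most $s^2$.
- **Brascamp–Lieb** (1976). Under a density proportional to $e^{-\mathcal V}$ with $\nabla^2\mathcal V\succeq I$, a linear function $\langle w,\cdot\rangle$ has variance at most $|w|^2$. Applying this to exponential tilts shows that its centred exponential moment is at most $e^{|w|^2/2}$.

We also need a continuity estimate. If $Z$ is a centred GP on a subset of the unit ball with $\mathbb E(Z(x)-Z(x'))^2\le|x-x'|^2$, then
$$\mathbb E\sup_{x,x'}\big\{Z(x)-Z(x')-\varepsilon^{-3}\sqrt m\,|x-x'|\big\}\le C\varepsilon\sqrt m.\tag{7}$$
Indeed, pairs at distance at most $\varepsilon^2$ contribute $C\varepsilon^2\sqrt{m\log(3/\varepsilon)}$ by Dudley's bound. The others contribute at most $\mathbb E(\operatorname{osc}Z-\sqrt m/\varepsilon)_+\le\varepsilon\,\mathbb E(\operatorname{osc}Z)^2/\sqrt m\le C\varepsilon\sqrt m$.

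## The Posterior on a Sphere

Let $\mathcal H$ be the Hilbert sum of the spaces of symmetric $p$-tensors on $\mathbb R^m$, for $p\ge0$. Put
$$\Phi(x)=b(|x|)\big(\sqrt{\kappa_p}\,\iota(x)^{\otimes p}\big)_p,\qquad a=\sum_j\alpha_j\Phi(x_j),\qquad P=\sum_{j,l}W_{jl}\Phi(x_j)\Phi(x_l)^{\top}.$$
Then $\bar\mu(x)=\langle a,\Phi(x)\rangle$, and $\hat{\mathbf z}$ has covariance $\langle\Phi(x),(I-P)\Phi(x')\rangle$. Moreover $0\preceq P\preceq I$ and $\|a\|^2+\operatorname{tr}P=\mathcal I$. In particular, $\bar\mu$ is $\sqrt{\mathcal I}$-Lipschitz on $\mathcal A$, and (7) applies to $\hat{\mathbf z}$.

Let $h$ be a centred Gaussian element of $\mathcal H$ with covariance $P$. View the components $a_p,h_p$ as multilinear forms, with Hilbert–Schmidt norms. Expanding the definitions gives
$$\|w\|_\Gamma^2:=w^{\top}\Gamma w=\sum_{p\ge1}\big(\|a_p(w,\cdot)\|^2+\mathbb E\|h_p(w,\cdot)\|^2\big).\tag{8}$$
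Hence $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\mathcal I$. By construction, $\|w\|_\Gamma^2\le\tau m|w|^2$ on $E^\perp$.

Fix a net point $(e,\rho)$, and assume (2).

**Lemma 1 (Mean).** *For $u\in\mathbb S$, we have $|\bar\mu(e+u)-\bar\mu(x_0)|\le C\sqrt{\tau m}$. If the kernel is smooth, then for all $x\in\mathcal A$,*
$$|\bar\mu(x)-\bar\mu(x_0)|\le C\sqrt{\mathcal I}\,\big||x|-|x_0|\big|+C\|x-x_0\|_\Gamma.\tag{9}$$

*Proof.* Write $\bar\mu(x)=b(|x|)\Psi(\iota(x))$, where $\Psi(y)=\sum_p\sqrt{\kappa_p}\,a_p(y,\dots,y)$. For $|y|<1$, Cauchy–Schwarz, (8) and $ps^{p-1}\le1/(1-s)$ give
$$|\partial_w\Psi(y)|\le\Big(\sum_pp^2\kappa_p|y|^{2p-2}\Big)^{1/2}\|w\|_\Gamma\le\Big(\frac{\kappa'(1)}{1-|y|^2}\Big)^{1/2}\|w\|_\Gamma.\tag{10}$$
If $y$ and $y+w$ lie in the unit ball, then $1-|y+tw|^2\ge t(1-t)|w|^2$ for $0\le t\le1$. Integration yields
$$|\Psi(y+w)-\Psi(y)|\le\pi\sqrt{\kappa'(1)}\,\|w\|_\Gamma/|w|.$$
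On $e+\mathbb S$ the norm is constant and differences lie in $E^\perp$. This proves the first claim.

For a smooth kernel, the first bound in (10) shows that $\Psi$ is $C$-Lipschitz for $\|\cdot\|_\Gamma$. Now (9) follows because $b,\ell$ are Lipschitz, $|\Psi|\le C\sqrt{\mathcal I}$, and $\|w\|_\Gamma\le\sqrt{\mathcal I}|w|$. ∎

**Lemma 2 (Covariance).** *The matrix (4) lies between $0$ and $I$. There is a centred GP $H$ on $\mathbb S$ with covariance $\xi(\langle u,u'\rangle)$. If $H$ is independent of $\eta$, then for every compact $S\subseteq\mathbb S$ and continuous $f$,*
$$\Big|\mathbb E\sup_{u\in S}\big(f(u)+\hat{\mathbf z}(e+u)\big)-\mathbb E\sup_{u\in S}\big(f(u)+\langle\eta,u\rangle+H(u)\big)\Big|\le C\varepsilon\sqrt m.$$

*Proof.* Expand $(v+\ell_0u)^{\otimes p}$ according to the number of factors $u$. Collecting the terms with zero, one and at least two such factors gives
$$\Phi(e+u)=\Phi_0+Ju+\Phi_2(u).$$
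Since $v\in E$ and $u\in E^\perp$, the three terms lie in fixed orthogonal subspaces. Taking inner products gives $\langle\Phi_2(u),\Phi_2(u')\rangle=\xi(\langle u,u'\rangle)$ and $J^{\top}J=b_0^2\ell_0^2\kappa'(|v|^2)\Pi^\perp$. The matrix (4) equals $J^{\top}(I-P)J$. This proves the first two claims.

Put $w_1=J(u-u')$ and $w_2=\Phi_2(u)-\Phi_2(u')$. The increment variances of the two processes differ by
$$\big|\|P^{1/2}(w_1+w_2)\|^2-\|P^{1/2}w_1\|^2\big|\le\varepsilon^2|u-u'|^2+(1+\varepsilon^{-2})\|P^{1/2}w_2\|^2 .$$
The right side is the increment variance of $\varepsilon\langle g,u\rangle+\sqrt{1+\varepsilon^{-2}}\,\langle h,\Phi_2(u)\rangle$, with $g$ an independent standard Gaussian vector. Add an independent copy of this process to either side and apply Sudakov–Fernique. It remains to show that
$$\mathbb E\sup_{u\in\mathbb S}\langle h,\Phi_2(u)\rangle\le C\varepsilon^2\sqrt m.\tag{11}$$

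Choose $p_0$ with $\sum_{p>p_0}p\kappa_p\le\varepsilon^4$. Since $P\preceq I$, the part coming from degrees $p>p_0$ has increment variance at most $C\varepsilon^4|u-u'|^2$. Its expected supremum is at most $C\varepsilon^2\sqrt m$.

The rest is a combination, with nonnegative coefficients bounded in terms of $p_0$, of the values $L(\ell_0u,\dots,\ell_0u)$ of the forms
$$L(u_1,\dots,u_q)=h_p(u_1,\dots,u_q,v,\dots,v),\qquad 2\le q\le p\le p_0,$$
on $E^\perp$. Set $s=\tau m$. By (2), we may assume $s\ge1$ and $\mathcal I\le s^2$. For $u\in E^\perp$ with $|u|\le1$, the bounds $P\preceq I$, (8) and $\operatorname{tr}P\le\mathcal I$ give, respectively,
$$\operatorname{Var}L(u,\dots,u)\le1,\qquad\mathbb E\|L(u,\cdot)\|^2\le s,\qquad\mathbb E\|L\|^2\le s^2 .$$

Let $\pi_u$ be the law of $(u+g_i/\sqrt s)_{i\le q}$, where the $g_i$ are independent standard Gaussians in $E^\perp$. Then $\int L\,d\pi_u=L(u,\dots,u)$ and $\mathrm{KL}(\pi_u\|\pi_0)\le qs/2$. With variances taken over $h$,
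$$\int\operatorname{Var}L\,d\pi_u=\sum_{j=0}^q\binom qj s^{-j}\,\mathbb E\|L(u^{\otimes(q-j)},\cdot)\|^2\le2^q .$$
The term $j=q$ is where $q\ge2$ is needed. The Gibbs variational inequality now gives, simultaneously for all such $u$,
$$\sqrt s\,L(u,\dots,u)\le\tfrac s2(2^q+q)+\log\int\exp\big(\sqrt s\,L-\tfrac s2\operatorname{Var}L\big)\,d\pi_0 .$$
The last term has nonpositive expectation by Jensen's inequality. Thus $\mathbb E\sup_uL(u,\dots,u)\le2^q\sqrt{\tau m}$. Taking $\tau$ small in terms of $\varepsilon$ and $p_0$ proves (11). ∎

## A Variational Formula

Let $S\subset\mathbb R^m$ be a compact subset of a centred sphere of radius $\rho\le1$. Let $H$ be a centred GP on $S$ with covariance $\xi(\langle u,u'\rangle)$. Assume that $\xi$ is convex and continuously differentiable on $[-\rho^2,\rho^2]$, with $\xi(0)=\xi'(0)=0$ and $|\xi'|\le1$. The function $\xi$ in the algorithm has these properties. The function $\Theta$ in (3) is convex and 1-Lipschitz, with values in $[0,1]$.

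A *strategy* consists of a filtered probability space carrying:

- an $m$-dimensional Brownian motion $(B_s)_{0\le s\le1}$;
- a progressively measurable process $M_s$ in the unit ball;
- an $\mathcal F_1$-measurable point $U\in S$.

One may think of $M_s$ as a forecast of $U$. The *excess* of the strategy is
$$\mathrm{ex}(s)=\int_s^1|U-M_{s'}|^2\,ds'-\Theta(s).$$

**Proposition 1.** *Let $m$ be large in terms of $\varepsilon$, let $k$ be as in the algorithm, and let $f$ be continuous on $S$.*

*(a) Every strategy satisfies*
$$\mathbb E\sup_S(f+H)\ge\mathbb E[f(U)+\langle B_1,U\rangle]-\tfrac k2\,\mathbb E\max_s\mathrm{ex}(s)-C\varepsilon\sqrt m.$$

*(b) Some strategy, with $U$ taking finitely many values, satisfies*
$$\mathbb E\sup_S(f+H)\le\mathbb E[f(U)+\langle B_1,U\rangle]-\tfrac k2\max_s\mathbb E\,\mathrm{ex}(s)+C\varepsilon\sqrt m.$$

The two bounds differ in the order of maximum and expectation. Over a box we can make the coordinates independent, which closes this gap.

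## Proofs

### Proof of Theorem 1

The running time was bounded in the main text. If (2) fails, the grid algorithm is correct by the Lipschitz bound on $\bar\mu$, (7) and Chebyshev's inequality.

Assume (2). For each net point with a feasible program, put $V_{e,\rho}=\bar\mu(x_0)+\mathbb E_\eta\mathrm{LP}(\eta)$. Feasibility does not depend on $\eta$, and $\mathrm{LP}$ is 1-Lipschitz in $\eta$. By (2), the net has at most $e^{\varepsilon^2m/4}$ points. Gaussian concentration shows that, with probability at least $2/3$, every computed value is within $\varepsilon\sqrt m$ of its mean. It therefore suffices to prove
$$|V-\max V_{e,\rho}|\le C\varepsilon\sqrt m .$$

**Upper bound on $V$.** The cells $\{x\in T:\operatorname{dist}(x,e+\mathbb S)\le\theta\}$ cover $T$. By Gaussian concentration and the bound on their number, some cell has expected supremum at least $V-\varepsilon\sqrt m$. For this cell, let $S=\{u\in\mathbb S:\operatorname{dist}(e+u,T)\le\theta\}$. The Lipschitz bound on $\bar\mu$, (7) and Lemmas 1 and 2 give
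$$V\le\bar\mu(x_0)+\mathbb E\sup_{u\in S}\big(\langle\eta,u\rangle+H(u)\big)+C\varepsilon\sqrt m.\tag{12}$$

Fix $\eta$, and take the strategy of Proposition 1(b) for $f=\langle\eta,\cdot\rangle$. We turn it into a feasible point of the program.

- Let $X$ be a grid point of $T$ within $2\theta$ of $e+U$.
- Let the vector $M_j$ of the program be $\mathbb E[X\mid\mathcal F_{j/d}]$, rounded to its grid.
- Let $\beta_{i,j}=\chi\big(\sqrt d\,(B_{i,j/d}-B_{i,(j-1)/d})\big)/\sqrt d$.

The coordinate laws satisfy the independence conditions and (6).

Conditional expectation is the best forecast in mean square, and its error is nonincreasing in time. Hence (5) holds with $t=\max_s\mathbb E\,\mathrm{ex}(s)+C(\theta+1/d)$. Each coordinate of $B_1-\beta$ is centred with variance at most $\varepsilon^2$, and each side of $T$ is at most $R/\sqrt m$. Therefore
$$|\mathbb E\langle B_1-\beta,X\rangle|\le R\varepsilon\sqrt m.\tag{13}$$
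Since $\langle\eta,e\rangle=0$ and $k(\theta+1/d)\le C\varepsilon\sqrt m$, we obtain
$$\mathbb E_H\sup_{u\in S}\big(\langle\eta,u\rangle+H(u)\big)\le\mathrm{LP}(\eta)+2\theta|\eta|+C\varepsilon\sqrt m .$$
Averaging over $\eta$ and using (12) gives $V\le V_{e,\rho}+C\varepsilon\sqrt m$.

**Lower bound on $V$.** Take any net point with a feasible program. Define on $\mathbb S$ the continuous function
$$f(u)=\max_{x\in T}\big\{\bar\mu(x)-\varepsilon^{-3}\sqrt m\,|x-e-u|\big\}.$$
By (7) and Lemma 2,
$$V\ge\mathbb E\sup_{u\in\mathbb S}\big(f(u)+\langle\eta,u\rangle+H(u)\big)-C\varepsilon\sqrt m.\tag{14}$$

Fix $\eta$ and an optimal solution of the program. Realise its $m$ coordinate laws independently, as follows. Obtain the $\beta_{i,j}$ from a Brownian motion as above. Draw each other entry from its conditional law given the entries to its left, using auxiliary randomness. Let $U$ be a nearest point of $\mathbb S$ to $X-e$, and use the forecast $\Pi^\perp M_j$ during $[j/d,(j+1)/d)$. This is a strategy.

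We first show that $X$ is close to $e+U$. We have
$$|X-e-U|\le2|\Pi X-e|+\big||X-e|-\rho\big| .$$
Independence gives $\mathbb E|\Pi(X-\mathbb EX)|^2\le R^2\dim E/m$. The convex Poincaré inequality gives $\operatorname{Var}|X-e|\le R^2/m$. Together with (6), these yield
$$\lambda:=\big(\mathbb E|X-e-U|^2\big)^{1/2}\le C\Big(\sqrt{\frac r{\tau m}}+\frac\tau r\Big)\le\varepsilon^4,\tag{15}$$
by the choice of $\tau$ and $c_*$.

Next we show that
$$\mathbb E|\bar\mu(X)-\bar\mu(x_0)|\le\varepsilon\sqrt m.\tag{16}$$
If $\nu=2$, the Lipschitz bound and Lemma 1 bound the left side by
$$\sqrt{rm}\,\lambda+C\sqrt{\tau m}\le C\big(r/\sqrt\tau+\sqrt{\tau m}\big).$$
This suffices by (2).

If $\nu=1$, we use (9). By (6), $|\Pi\mathbb EX-e|\le C\tau/r$ and $\big|\mathbb E|X|^2-|x_0|^2\big|\le C\tau/r$. Since $|x_0|\ge1/R$, the convex Poincaré inequality gives
$$\mathbb E\big||X|-|x_0|\big|\le C(\tau/r+m^{-1/2}).$$
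Independence and the definition of $E$ give
$$\mathbb E\|X-\mathbb EX\|_\Gamma^2\le\frac{R^2}m\operatorname{tr}\Gamma\le R^2r,\qquad\|\mathbb EX-x_0\|_\Gamma\le\sqrt{\mathcal I}\,|\Pi\mathbb EX-e|+2\sqrt{\tau m}.$$
So the left side of (16) is at most $C(\sqrt r+\sqrt{\tau m})$, which again suffices by (2).

By (15) and (16), $\mathbb Ef(U)\ge\bar\mu(x_0)-2\varepsilon\sqrt m$. By (13) and (15),
$$\mathbb E\langle\eta+B_1,U\rangle\ge\mathbb E\langle\eta+\beta,X\rangle-\varepsilon^4|\eta|-C\varepsilon\sqrt m .$$

Finally, $|X-M_j|^2$ is a sum of $m$ independent terms in $[0,R^2/m]$, so its variance is at most $R^4/m$. Also $|U-\Pi^\perp M_j|\le|X-M_j|+|X-e-U|$. Thus (5) gives
$$\mathbb E\max_s\mathrm{ex}(s)\le t+C(1/d+\lambda+m^{-1/2})\le t+C\varepsilon^3 .$$
Apply Proposition 1(a) to $f+\langle\eta,\cdot\rangle$, average over $\eta$, and use (14). This gives $V\ge V_{e,\rho}-C\varepsilon\sqrt m$. ∎

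### Proof of Theorem 2

We reduce from the following gap problem. Given a simple graph with $n$ vertices and $O(n)$ edges, estimate its maximum cut $\mathrm{mc}$ to within $\gamma n$. For some constant $\gamma>0$ this is NP-hard, by the PCP theorem (Arora et al. 1998) and the reductions of Papadimitriou and Yannakakis (1991). The latter have linear size, so under Gap-ETH the problem needs time $2^{\Omega(n)}$.

Let $\mathsf E$ be the edge set, and let $m$ be any multiple of $n$. Split the coordinates into $n$ equal blocks, and let $w_1,\dots,w_n$ be their indicator vectors, normalised to unit length. Put $h=m^{-1/4}$. For each edge $ij$ and signs $s,s'$, include $m$ copies of the input $h(sw_i+s'w_j)$, each with coefficient $\alpha=Ass'$. Here $A$ is a constant chosen below. Take the labels $\mathbf y=(K+I)\alpha$. Then $N=4m|\mathsf E|=O(nm)$, and
$$\bar\mu(x)=4Am\,e^{-h^2-|x|^2/2}\sum_{ij\in\mathsf E}\sinh(h\langle w_i,x\rangle)\sinh(h\langle w_j,x\rangle).$$
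At a training input only one term is nonzero. Every label is therefore at most $A+4Am\sinh^2(h^2)\le7A$ in absolute value.

Let $x^*=0$ and $T=[-\lambda/\sqrt m,\lambda/\sqrt m]^m$, with $\lambda\le1/4$. Translating the whole instance by a vector of length $1/2$ places $T$ in $\mathcal A$ without changing $\delta^*$.

On $T$, the numbers $\langle w_i,x\rangle$ range independently over $[-\lambda/\sqrt n,\lambda/\sqrt n]$. The sum above is multilinear in the hyperbolic sines, so its minimum is
$$-\sinh^2(h\lambda/\sqrt n)\,(2\,\mathrm{mc}-|\mathsf E|).$$
Also $e^{-\lambda^2/2}\le e^{-|x|^2/2}\le1$ on $T$, and $\bar\mu(0)=0$. By Sudakov–Fernique, the centred posterior changes the expected supremum by at most $\lambda\sqrt m$. Hence, as $n\to\infty$,
$$\frac{\delta^*}{\sqrt m}=4A\lambda^2\Big(\frac{2\,\mathrm{mc}-|\mathsf E|}n+O(\lambda^2)+o(1)\Big)+O(\lambda).$$
Choose $\lambda$ small in terms of $\gamma$, and then $A$ large in terms of $\gamma,\lambda,\varepsilon$. A solution of Problem 1 now estimates $\mathrm{mc}$ to within $\gamma n$. Since $K+I\succeq I$, the instance can be rounded to polynomially many bits. The reduction takes time $\mathrm{poly}(m)$.

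For claims 1 and 2, take $m$ to be a sufficiently large fixed power of $n$. For claim 3, take the least multiple $m$ of $n$ with $g(m)\log m\ge4|\mathsf E|$. Then $m=2^{o(n)}$, so a polynomial-time algorithm would contradict Gap-ETH. ∎

### Proof of Proposition 1

Write $k=n^5$. We prove both bounds for finite $S$, with error $C(n^4+k^{-1}\log|S|)$.

This implies the general case. Partition $S$ into at most $(C/\varepsilon^4)^m$ Borel sets of diameter at most $\varepsilon^4$, and keep a maximiser of $f$ in the closure of each. By (7), the expected supremum changes by at most $C\varepsilon\sqrt m$. Rounding $U$ to these points does not decrease $f(U)$. It changes $\mathbb E\langle B_1,U\rangle$ by at most $\varepsilon^4\sqrt m$ and the excess by at most $4\varepsilon^4$. Finally, $k^{4/5}+k^{-1}m\log(C/\varepsilon^4)\le C\varepsilon\sqrt m$ for large $m$.

**Step 1: the interpolating system.** Write $H(u)=\langle G,\varphi(u)\rangle$, with $G$ a standard Gaussian vector and $|\varphi|\le1$. Let $a$ now denote a real function on a nonempty subset of $S$. Let $t\in[0,1]$ and $0\le q_0\le\dots\le q_{k-1}\le1$. Put $\Delta_0=q_0$ and $\Delta_j=q_j-q_{j-1}$. With independent standard Gaussians $g_i\in\mathbb R^m$, define
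$$Y_j=\sum_{i\le j}\sqrt{\Delta_i}\,g_i,\qquad\mathcal E(u)=a(u)+\sqrt t\,H(u)+\langle Y_{k-1},u\rangle-\frac{\rho^2}2\sum_j(q_{k-1}-q_j),$$
$$F_{k-1}=\frac1k\log\sum_ue^{k\mathcal E(u)},\qquad F_{j-1}=\frac1j\log\mathbb E_{g_j}e^{jF_j}\quad(1\le j<k),\qquad F(a;t,q)=\mathbb EF_0 .$$
Sums over $u$ run over the domain of $a$, and sums over $j$ run from $0$ to $k-1$. By Hölder's inequality, $F_j$ is convex in $(G,Y_j)$.

Put $\omega=(G,g_0,\dots,g_{k-1})$ and $\mathcal G_j=\sigma(G,g_0,\dots,g_j)$. Define a law $\mathbf P$ for $(\omega,U)$ as follows. Draw $(G,g_0)$ from the Gaussian law. Tilt each later $g_j$ by $e^{j(F_j-F_{j-1})}$. Then choose $U=u$ with probability $e^{k(\mathcal E(u)-F_{k-1})}$. By the chain rule, the derivative of $F_j$ in any parameter is the $\mathbf P$-conditional expectation, given $\mathcal G_j$, of the derivative of $\mathcal E(U)$.

The product of these densities telescopes. Given $U=u$, the density of $\omega$ is proportional to $e^{-\mathcal V_u}$, where
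$$\mathcal V_u(\omega)=\tfrac12|\omega|^2-k\mathcal E(u)+\sum_jF_j,\qquad\nabla^2\mathcal V_u\succeq I.\tag{17}$$
Write $\mathbf E^u$ for expectation given $U=u$.

Let $O_j=\langle U,U^{(j)}\rangle$, where $U^{(j)}$ is a conditionally independent copy of $U$ given $\mathcal G_j$. The identity $\mathbf E^u\nabla\mathcal V_u=0$ gives
$$\mathbf E^uH(u)=\sqrt t\sum_j\mathbf E^u[\xi(\rho^2)-\xi(O_j)],\qquad\mathbf E^u\langle g_i,u\rangle=\sqrt{\Delta_i}\Big(k\rho^2-\sum_{j\ge i}\mathbf E^uO_j\Big).\tag{18}$$

For $s\in[0,1]$ and $|o|\le\rho^2$, put
$$D(s,o)=\Theta(s)+s(\rho^2-o)-\xi(\rho^2)+\xi(o).$$
This function is 3-Lipschitz in each variable, and $D(\xi'(o),o)=0$ for $o\ge0$. It is nonnegative: for $o\ge0$ by (3), and for $o<0$ because $D(s,o)\ge D(s,0)$. If $(t,q)$ moves with velocity $(-1,(s_j)_j)$, then (18) gives
$$\mathbf E^u\dot{\mathcal E}(u)=\frac12\sum_j\mathbf E^u\big[D(s_j,O_j)-\Theta(s_j)\big].\tag{19}$$

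**Step 2: the endpoint $t=0$.** Let $\zeta(s)=\#\{j:q_j\le s\}$. Solve
$$\partial_s\psi+\tfrac12\big(\operatorname{tr}\nabla^2\psi+\zeta|\nabla\psi|^2\big)=0,\qquad\psi(1,y)=\frac1k\log\sum_ue^{k(a(u)+\langle y,u\rangle)}-\frac{\rho^2}2\int_0^1\zeta .$$
On each interval where $\zeta$ is constant, the Cole–Hopf transform reproduces the recursion of Step 1. Thus $\psi(0,0)=F(a;0,q)$, $|\nabla\psi|\le1$, and $\nabla^2\psi$ is bounded.

For a forecast process $M$, apply Itô's formula along $B_s+\int_0^s\zeta M$. It gives
$$\frac1k\log\sum_u\exp\Big\{k\Big(a(u)+\langle B_1,u\rangle-\frac12\int_0^1\zeta|u-M|^2\Big)\Big\}=F(a;0,q)+\mathcal N-\frac12\int_0^1\zeta|M-\nabla\psi|^2.\tag{20}$$
Here $\mathcal N=\int_0^1\langle\nabla\psi,dB\rangle$ is centred and satisfies $\mathbb Ee^{s\mathcal N}\le e^{s^2/2}$. We also have
$$\int_0^1\zeta|U-M|^2=\sum_j\big(\mathrm{ex}(q_j)+\Theta(q_j)\big).\tag{21}$$

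**Step 3: proof of (b).** Integrate (19) along the segment from $(1,0)$ to $(0,q)$. Since $D\ge0$, we obtain Guerra's bound
$$\mathbb E\max_S(f+H)\le F(f;1,0)\le F(f;0,q)+\tfrac12\sum_j\Theta(q_j).$$
In (20), choose the feedback $M=\nabla\psi$ and let $U$ maximise the exponent. By (21), this strategy satisfies
$$\mathbb E\max_S(f+H)\le\mathbb E\Big[f(U)+\langle B_1,U\rangle-\tfrac12\sum_j\mathrm{ex}(q_j)\Big]+\frac{\log|S|}k .$$

Given a probability measure $\pi$ on $[0,1]$, take $q_j$ to be its $j/k$-quantile. The excess is 5-Lipschitz, so $\sum_j\mathrm{ex}(q_j)$ is within 5 of $k\int\mathrm{ex}\,d\pi$. Hence for every $\pi$, some strategy has
$$\mathbb E[f(U)+\langle B_1,U\rangle]-\tfrac k2\int\mathbb E\,\mathrm{ex}\,d\pi\ \ge\ \mathbb E\max_S(f+H)-\frac{\log|S|}k-3 .$$
The left side is continuous and affine in $\pi$, which ranges over a compact convex set. It is also affine under random mixing of strategies at time zero. The minimax theorem gives one strategy that works for all $\pi$, with 4 in place of 3. This proves (b).

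**Step 4: concentration of the overlaps.** Suppose all $\Delta_j\ge n^{-6}$. Split the indices $j$ into $n$ consecutive blocks of length $n^4$. We claim that there are numbers $o_j(u)\in[0,\rho^2]$, nondecreasing in $j$ and constant on blocks, such that
$$\sum_j\mathbf E|O_j-o_j(U)|\le Cn^4.\tag{22}$$

Write $\mathbf E_j$ for expectation given $\mathcal G_j$. Let $\bar U_j=\mathbf E_jU=\nabla F_j$, with derivatives taken in $Y_j$, and let $\bar U_k=U$. Put
$$\Xi_j=\operatorname{Cov}(\bar U_{j+1}\mid\mathcal G_j),\qquad\Lambda_j=\operatorname{Cov}(U\mid\mathcal G_j),\qquad Q_j=\mathbf E_j\nabla^2F_{j+1},$$
with $Q_{k-1}=0$. Orthogonality of martingale increments gives $\sum_j\mathbf E\operatorname{tr}\Xi_j\le1$. Differentiating the recursion twice gives
$$\nabla^2F_j=Q_j+(j+1)\Xi_j=\sum_{i\ge j}(i+1)\mathbf E_j\Xi_i\succeq(j+1)\Lambda_j.\tag{23}$$

Given $\mathcal G_j$, the vector $g_{j+1}$ has a density $e^{-\mathcal V}$ with $\nabla^2\mathcal V\preceq I$, because $F_{j+1}$ is convex. Integration by parts gives
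$$\mathbf E_j\nabla\mathcal V=0,\qquad\mathbf E_j[\nabla\mathcal V\,\nabla\mathcal V^{\top}]\preceq I,\qquad\mathbf E_j[\bar U_{j+1}\nabla\mathcal V^{\top}]=\sqrt{\Delta_{j+1}}\,Q_j .$$
By Cauchy–Schwarz, $\Delta_{j+1}Q_j^2\preceq\Xi_j$. Hence $\sum_j\mathbf E\|Q_j\|_{\rm op}^2\le n^6$. Using (23) and Cauchy–Schwarz again,
$$\sum_j\mathbf E\|\nabla^2F_j\|_{\rm op}\le2n^6,\qquad\sum_j\mathbf E\|\Lambda_j\|_{\rm op}\le1+\sum_j\frac{\mathbf E\|Q_j\|_{\rm op}}{j+1}\le Cn^3.\tag{24}$$
In particular, $\epsilon_j=(\mathbf E\|\Lambda_j\|_{\rm op})^{1/2}$ satisfies $\sum_j\epsilon_j\le Cn^4$.

Let $A_j=\min_{i\ge j}|\bar U_i|^2$. This sequence is nondecreasing and lies in $[0,\rho^2]$. We have
$$\mathbf E|O_j-\langle U,\bar U_j\rangle|\le\epsilon_j,\qquad\mathbf E\big|\langle U,\bar U_j\rangle-|\bar U_j|^2\big|\le\epsilon_j,\qquad\mathbf E\big||\bar U_j|^2-A_j\big|\le4\epsilon_j.\tag{25}$$
The first two are conditional variance bounds. The third follows from $|\bar U_i|^2\ge|\bar U_j|^2+2\langle\bar U_j,\bar U_i-\bar U_j\rangle$ and Doob's $L^2$ inequality.

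Now condition on $U=u$. Let $\partial$ denote differentiation in $g_i$ along $u/\sqrt{\Delta_i}$. By (17) and integration by parts,
$$\partial\mathcal V_u=\frac{\langle g_i,u\rangle}{\sqrt{\Delta_i}}-k\rho^2+\sum_{j\ge i}\langle u,\bar U_j\rangle,\qquad\mathbf E^u(\partial\mathcal V_u)^2=\mathbf E^u\partial^2\mathcal V_u\le n^6+\sum_j\mathbf E^u\|\nabla^2F_j\|_{\rm op}.$$
The first term of $\partial\mathcal V_u$ has conditional variance at most $n^6$, by Brascamp–Lieb. Averaging over $u$ and using (24) gives
$$\mathbf E\operatorname{Var}\Big(\sum_{j\ge i}\langle U,\bar U_j\rangle\ \Big|\ U\Big)\le Cn^6 .$$
A sum over one block is a difference of two such tail sums. It is therefore within $Cn^3$, in $L^1$, of its conditional mean given $U$.

Let $\bar A_j$ be the average of $A$ over the block containing $j$, and put $o_j(u)=\mathbf E^u\bar A_j$. Monotonicity gives $\sum_j|A_j-\bar A_j|\le n^4$. The block estimate and (25) give
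$$\sum_j\mathbf E|\bar A_j-o_j(U)|\le n\cdot Cn^3+10\sum_j\epsilon_j\le Cn^4 .$$
One more use of (25) proves (22).

**Step 5: one adaptive step.** For a probability measure $\mu$ on $S$, define
$$\mathsf F(\mu;t,q)=\min_a\{F(a;t,q)-\mu(a)\},$$
where $a$ ranges over functions on the support of $\mu$. The minimum exists because the objective is unchanged by adding constants to $a$, and $F(a;t,q)\ge\max a$ by Jensen's inequality. Fix a minimiser $a$. Its first-order condition says that $U$ has law $\mu$ under $\mathbf P$.

Put $h=n^{-7}$, and assume $t\ge h$, $q_{k-1}\le1-h$ and all $\Delta_j\ge n^{-6}$. Let $s_j(u)$ be $\xi'(o_j(u))$ rounded down to a multiple of $1/n$. The sequence $s(u)$ is nondecreasing and constant on blocks, so it takes at most $4^n$ values. Partition the support into classes $c$ according to this value, which we call $s_c$. By (22) and the properties of $D$,
$$\sum_j\mathbf E\,D(s_j(U),O_j)\le Cn^4.\tag{26}$$

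On class $c$, change the parameters to $(t',q')=(t-h,q+hs_c)$. This changes $\mathcal E(u)$ by an affine function $Z_u$ of $\omega$. Its squared gradient is at most
$$(\sqrt t-\sqrt{t'})^2+\sum_i(\sqrt{\Delta_i'}-\sqrt{\Delta_i})^2\le\frac{h^2}t+n^6h^2=:\varsigma .$$
For $u\in c$, set $a'(u)=a(u)-\mathbf E^uZ_u-k\varsigma/2$. Let $\mathcal E'$ and $F_j'$ belong to the system on $c$ with parameters $(a',t',q')$, built from the same $\omega$. By (17) and Brascamp–Lieb,
$$\mathbf E\,e^{k(F'_{k-1}-F_{k-1})}=\mathbf E\big[\mathbf 1_{U\in c}\,e^{k(\mathcal E'(U)-\mathcal E(U))}\big]\le1 .$$
The recursion gives $e^{j(F'_{j-1}-F_{j-1})}=\mathbf E_{j-1}e^{j(F_j'-F_j)}$. Since $j\le k$, Jensen's inequality carries the last bound down to $\mathbf Ee^{k(F_0'-F_0)}\le1$. Hence $F(a';t',q')\le F(a;t,q)$.

Let $\mu_c$ be $\mu$ conditioned on $c$. Using $a'$ as a competitor for each class, we get
$$\sum_c\mu(c)\,\mathsf F(\mu_c;t-h,q+hs_c)\le\mathsf F(\mu;t,q)+\sum_u\mu(u)\,\mathbf E^uZ_u+k\varsigma/2 .$$
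By (18) and the identity $(\sqrt{x'}-\sqrt x)\sqrt x=\frac12(x'-x)-\frac12(\sqrt{x'}-\sqrt x)^2$, the quantity $\mathbf E^uZ_u$ is within $k\varsigma$ of $h$ times the right side of (19). Together with (26), this gives
$$\sum_c\mu(c)\Big[\mathsf F(\mu_c;t-h,q+hs_c)+\frac h2\sum_j\Theta(s_{c,j})\Big]\le\mathsf F(\mu;t,q)+Chn^4+2k\varsigma.\tag{27}$$

**Step 6: proof of (a).** Let $\mu$ be the law of the final point of the given strategy. Start from $t^0=1-1/n$ and $q_j^0=(j+1)n^{-6}$. Raising every exponent $j$ in the recursion to $k$ and using Jensen's inequality gives
$$\mathsf F(\mu;t^0,q^0)\le F(f;t^0,q^0)-\mu(f)\le\mathbb E\max_S(f+H)-\mu(f)+\frac{\log|S|}k+\frac k{2n}.$$

Apply (27) repeatedly, separately within each class, until $t=0$. The increments $\Delta_j$ never decrease, and $q_{k-1}\le1-t$ throughout. There are fewer than $n^7$ steps, so there are at most $4^{n^8}$ final classes. The values of $\varsigma$ sum to at most $h\log(e/h)+n^6h\le C/n$.

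For a final class $c$, the parameter $q_{c,j}$ is a convex combination of $nq_j^0$, with weight $1/n$, and the successive velocities, each with weight $h$. By convexity of $\Theta$,
$$\sum_c\mu(c)\Big[\mathsf F(\mu_c;0,q_c)+\frac12\sum_j\Theta(q_{c,j})\Big]\le\mathbb E\max_S(f+H)-\mu(f)+\frac{\log|S|}k+Cn^4.\tag{28}$$

Let $a_c$ attain $\mathsf F(\mu_c;0,q_c)$. Apply (20) to each class, with the forecast process of the given strategy. By (21), on the event $U\in c$,
$$a_c(U)+\langle B_1,U\rangle\le F(a_c;0,q_c)+\frac12\sum_j\Theta(q_{c,j})+\frac k2\max_s\mathrm{ex}(s)+\mathcal N_c .$$
The sub-Gaussian bound on the $\mathcal N_c$ gives $\mathbb E\max_c\mathcal N_c\le\sqrt{2n^8\log4}$. Taking expectations and using (28) yields
$$\mathbb E[f(U)+\langle B_1,U\rangle]\le\mathbb E\max_S(f+H)+\frac k2\,\mathbb E\max_s\mathrm{ex}(s)+\frac{\log|S|}k+Cn^4 ,$$
which is (a). ∎
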